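# Intrinsic and Efficient Top-K Inferability with Unknown Feature Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Record linkage, traffic attribution and de-anonymization systems compare records through weighted features, and often must choose the weights without any verified link. We determine the best Top-$K$ performance in this setting, for independent, unbiased, weakly informative binary features whose unknown reliabilities follow an arbitrary law. That law defines one nondecreasing scalar map. First, its largest fixed point gives the exact exponent of the list size $K$ at which the optimal accuracy jumps from 0 to 1. Second, a self-training attack reaches the exponent given by the smallest fixed point, in the time of nearest-neighbor search up to logarithms. Third, every statistical query attack needs $\exp(n^{\Omega(1)})$ queries to pass the smallest fixed point, where $n$ is the number of users. The two limits can be as far apart as a single candidate and a list of size $n^{0.99}$.

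## I. Introduction

A feature-based inference system holds the records of $n$ known users. Given an anonymous record, it ranks the users by a weighted agreement score and returns the best $K$. Probabilistic record linkage [2] and the Netflix attack [3] both use such scores.

Ji et al. [1] asked how far these systems are from the best performance that their data allow. They gave sufficient conditions for a fraction $\delta$ of the targets to be Top-$K$ inferable. Their general model gives each feature a learned weight, but the learning itself is not analyzed. The sharp thresholds for database alignment [4], [5] assume that the joint law, and hence the right weights, are known.

An attacker without verified links faces a circle: links are needed to estimate weights, and weights are needed to find links. When can the circle be broken, how far, and at what computational cost? We answer these questions in the binary model of [1], with a separate unknown reliability for every feature.

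Say that a score has *strength* $c$ if true pairs exceed false pairs by $\sqrt{c\ln n}$ standard deviations. Such a score needs lists of size $n^{1-c/2}$. Informally, let $\Phi(x)$ be the strength that $n^x$ verified links would provide. We show that a score of strength $c$ extracts from $m=n^\mu$ unlinked targets the equivalent of $n^{\mu-h(c)}$ verified links, where

$$
h(c)=\max_{0\le\lambda\le1}\Big\{\lambda-\frac{\lambda(1+\lambda)c}{2}\Big\}=
\begin{cases}1-c,&0\le c\le 2/3,\\ (2-c)^2/(8c),&2/3\le c\le2,\\ 0,&c\ge2.\end{cases}
$$

The relevant map is therefore $\Psi(x)=\mu-h(\Phi(x))$. Let $c_-$ and $c_+$ be the strengths at its smallest and largest fixed points. Our contributions are as follows.

- **The intrinsic limit.** The optimal accuracy tends to 1 for $K$ polynomially above $n^{1-c_+/2}$, and to 0 for $K$ polynomially below it (Theorems 1 and 2). The converse covers all attacks, including those that match the targets jointly.
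- **An efficient attack.** With $N$ features, an attack that knows no model parameter reaches $n^{1-c_-/2}$ in time $nmN\operatorname{polylog}n$ (Theorem 1).
- **A computational limit at the same point.** Statistical query attacks cannot improve the exponent $1-c_-/2$ with fewer than $\exp(n^{\Omega(1)})$ queries (Theorem 3).

Section II defines the model and Section III proves the theorems. Section IV evaluates them in two cases. Sections V–VII contain the discussion, related work and conclusion.

## II. Problem Formalization

### A. Data Model

Write $\ell=\ln n$. There are $N=n^{\beta+o(1)}$ features and $m=n^{\mu+o(1)}\le n$ targets, with $\beta,\mu>0$. Lists have size $K=n^{\kappa+o(1)}\in[1,n]$. "Whp" means with probability $1-o(1)$.

For $r\in(-1,1)^N$, let $P_r$ be the product law on $\{\pm1\}^N$ with mean $r$. Its density with respect to the uniform law is $L_r(z)=\prod_k(1+r_kz_k)$. We write $\mathrm E_0$ for expectation over a uniform $z$, and $\circ$ for the coordinatewise product.

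The known records $X_1,\dots,X_n$ are independent and uniform in $\{\pm1\}^N$. The owners of the targets are given by a uniform injection $\pi:[m]\to[n]$. The targets are

$$Y_j=X_{\pi(j)}\circ Z_j,\qquad Z_1,\dots,Z_m\text{ i.i.d. from }P_\rho .$$

Thus feature $k$ is preserved with probability $(1+\rho_k)/2$. The hidden *reliabilities* $\rho_k$ are i.i.d. from a law $F_n$. We assume, for constants $\gamma>0$ and $0\le a\le b$, that

$$|\rho_k|\le n^{-\gamma},\qquad \sqrt N\,\mathrm E\rho_1=(\sqrt a+o(1))\sqrt\ell,\qquad N\,\mathrm E\rho_1^2=(b+o(1))\ell .$$

Hamming distance and cosine similarity both rank users by $\langle w_0,X_i\circ Y_j\rangle$, where $w_0=N^{-1/2}(1,\dots,1)$. This score has strength $a$. The oracle weights $\rho/\|\rho\|$ have strength $b$.

**Definition 1.** An *attack* maps $(X,Y)$ to a list of $K$ users for each target. Its *accuracy* is the expected fraction of targets whose list contains the owner.

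Accuracy $1-o(1)$ corresponds to $(1-o(1),K)$-inferability in [1].

### B. The Learning Curve

For real $x$, call $H_x=\{k:\rho_k^2>n^{-x}\}$ the *heavy set*. Let $\mathcal F_x$ reveal $H_x$ and the values of $\rho$ on it. Put $\rho^x=\mathrm E[\rho\mid\mathcal F_x]$, which is constant outside $H_x$.

**Definition 2.** The *learning curve* is $\Phi(x)=\lim_n\mathrm E\|\rho^x\|^2/\ell$.

The functions on the right are nondecreasing and bounded. We assume that they converge at the continuity points of a nondecreasing $\Phi$, which always holds along a subsequence. We have $\Phi(x)=a$ for $x<2\gamma$ and $\Phi(x)=b$ for $x>\beta$. A continuity point other than $\beta$ is called *good*. Define

$$\Psi(x)=\mu-h(\Phi(x)),\qquad x_-=\inf\{x:\Psi(x)<x\},\qquad x_+=\sup\{x:\Psi(x)>x\}.$$

Let $c_\pm$ be the left limit of $\Phi$ at $x_\pm$.

For fixed $\Phi$, both $x_\pm$ are nondecreasing in $\mu$. **Throughout, we assume that both are continuous at the given $\mu$.** This excludes at most countably many values, the phase boundaries.

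**Lemma 1.**

(a) If $x<x_-$, then for some $\varepsilon>0$ we have $\Psi(y)\ge y+\varepsilon$ for all $y\le x$. If $x>x_+$, then for some $\varepsilon>0$ we have $\Psi(y)\le y-\varepsilon$ for all $y\ge x$.

(b) $x_-$ and $x_+$ are the smallest and largest fixed points of $\Psi$. If $c_\pm<2$, then $\Phi$ is continuous at $x_\pm$.

*Proof:* If $x<x_-(\mu)$, then $x<x_-(\mu-\varepsilon)$ for small $\varepsilon$. This gives the first half of (a), and the second is symmetric.

The left limit of $\Psi$ at $x_-$ is at least $x_-$. Hence there are points $y\downarrow x_-$ with $\Psi(y)<y$, and the right limit is at most $x_-$. By monotonicity, $\Psi$ is continuous at $x_-$ and fixes it. The same holds at $x_+$, and (a) excludes fixed points outside $[x_-,x_+]$. The last claim holds because $h$ is strictly decreasing on $[0,2]$. ∎

## III. Inferability Quantification

### A. Preliminary

Let $q_S$ be the vector $q$ with the coordinates outside $S$ set to zero. Let $\|q\|_{(s)}$ be the Euclidean norm of its $s$ largest coordinates in absolute value. For good $x$, Chebyshev's inequality gives, whp,

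$$\|\rho\|^2=(b+o(1))\ell,\qquad \|\rho^x\|^2=(\Phi(x)+o(1))\ell,\qquad \langle\rho,\rho^x\rangle=(\Phi(x)+o(1))\ell. \tag{1}$$

Given $\mathcal F_x$, the coordinates of $\rho-\rho^x$ are independent, centered and bounded by $2n^{-x/2}$. Their variances sum to at most $N\mathrm E\rho_1^2=O(\ell)$.

Suppose that $x<\beta$ is good, and write $H=H_x$. A feature is heavy with probability $o(1)$. By Cauchy–Schwarz, heavy features therefore contribute $o(\sqrt{\ell/N})$ to $\mathrm E\rho_1$. It follows that, whp,

$$|H|\le\ell^2n^x,\qquad \|\rho^x-\rho_H-\sqrt{a\ell}\,w_0\|=o(\sqrt\ell),\qquad \|\rho_H\|^2=(\Phi(x)-a+o(1))\ell. \tag{2}$$

Moreover,

$$\|\rho_{H^c}\|_{(s)}=o(\sqrt\ell)\quad\text{for } s\le n^{x+o(1)}. \tag{3}$$

Indeed, the square of this norm is at most $\|\rho_{H_{x+\varepsilon}\setminus H}\|^2+sn^{-x-\varepsilon}$, and $\Phi$ is continuous at $x$.

Next, take boundedly many vectors $r^i$ with entries $O(n^{-\gamma})$ and squared norms $O(\ell)$, and bounded exponents $\lambda_i$. Taylor expansion in each coordinate gives

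$$\ln \mathrm E_0\prod_iL_{r^i}^{\lambda_i}=\tfrac12\Big\|\sum_i\lambda_ir^i\Big\|^2-\tfrac12\sum_i\lambda_i\|r^i\|^2+o(1). \tag{4}$$

In particular, if $\|r\|^2\le(c+o(1))\ell$ and $Z\sim P_r$, then $\mathrm EL_r(Z)^\lambda\le n^{\lambda(1+\lambda)c/2+o(1)}$ uniformly in $\lambda\in[0,1]$. We use $\min(1,u)\le u^\lambda$, and $\ln_+u\le u^\lambda/\lambda$ with $\lambda\ge1/\ell$, to obtain

$$\mathrm E\min(1,L_r(Z)/n)\le n^{-h(c)+o(1)},\qquad \mathrm E\ln_+(L_r(Z)/n)\le n^{-h(c)+o(1)}. \tag{5}$$

Markov's inequality with a small $\lambda$ gives

$$L_r(Z)\le n^{c/2+\alpha}\quad\text{whp, for every fixed }\alpha>0. \tag{6}$$

### B. Achievability: Learning Weights from Unlinked Records

Put $R=\lceil\ln\ell\rceil$. Assign the features independently and uniformly to $R$ blocks. Let $U_0$ be a fixed set of $\lfloor n/\ell\rfloor$ users. Let $V_1,\dots,V_R$ be fixed disjoint sets of $\lfloor m/\ell\rfloor$ targets.

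Let $\mathcal N_s$ consist of the normalizations of the nonzero integer vectors in $[-N,N]^N$ that are constant outside at most $Rs$ coordinates. Then $\ln|\mathcal N_s|=O(Rs\ell)$.

For a block $B$ and a set $E$ of user–target pairs, let $\Delta(E)$ be the maximum degree of $E$ as a bipartite graph. Define

$$T(E)=\sum_{(i,j)\in E}(X_i\circ Y_j)_B,\qquad \sigma_s(E)=\ell\sqrt{s|E|}+\ell^2s\,\Delta(E).$$

**Algorithm 1.** Start with $W=\{w_0\}$. For each round $t=1,\dots,R$ and each power of two $s\le2N$, do the following.

1. Choose the candidate weights. The *efficient* version uses $w_0$ and the vectors added in earlier rounds with parameter at most $s$. The *exhaustive* version uses all of $\mathcal N_s$.
2. For each block $B$, candidate $w$ and integer $1\le\tau\le\ell$, form
$$E=\Big\{(i,j)\in U_0\times V_t:\ \sum_{k\notin B}w_kX_{ik}Y_{jk}\ge\tau\Big\}.$$
For each $B$, select the nonempty $E$ that maximizes $\|T(E)\|_{(s)}/\sigma_s(E)$. Keep the $s$ largest coordinates of $T(E)$ and normalize them to obtain $v_B$.
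3. Put $v=R^{-1/2}\sum_Bv_B$. For $\theta=0,1/R,\dots,1$, round $N((1-\theta)v+\theta w_0)$ to an integer vector, normalize it, and add it to $W$.

Finally, for each target $j$, list the $K$ users with the largest $\max_{w\in W}\langle w,X_i\circ Y_j\rangle$.

Degenerate steps are skipped. Every vector added with parameter $s$ lies in $\mathcal N_s$. We have $|W|=O(\ell R^2)$, so the efficient version takes time $nmN\operatorname{polylog}n$.

Let $M(E)$ be the number of *true* pairs $(\pi(j),j)$ in $E$. The first lemma shows that false pairs only add noise, even when they are the overwhelming majority.

**Lemma 2.** There is a constant $C$ such that, whp, for all $t,s,B,\tau$ and all $w\in\mathcal N_s$,
$$\|T(E)-M(E)\rho_B\|_{(s)}\le C\sigma_s(E).$$

*Proof:* Fix the parameters. Condition on $\rho$, $\pi$, the blocks and all features outside $B$. This fixes $E$. For a unit vector $q$ supported on $B$,

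$$\langle q,T(E)-M(E)\rho\rangle=\sum_{(i,j)\in E\text{ true}}\langle q,Z_j-\rho\rangle+\sum_{k\in B}\ \sum_{(i,j)\in E\text{ false}}q_kZ_{jk}X_{ik}X_{\pi(j)k}.$$

Hoeffding's inequality applies to the first sum. Given $Z$, the second sum is a quadratic form in independent signs, with zero diagonal. Its matrix has squared Frobenius norm at most $|E|$. Since $\pi$ is injective, each row and column has at most $\Delta(E)$ nonzero entries, so the operator norm is at most $\Delta(E)$.

By the Hanson–Wright inequality (Appendix), the whole expression is $O(\sigma_s(E))$ except with probability $4e^{-s\ell^2}$. The $s$-sparse unit vectors have a $1/2$-net, taken support by support, of size at most $(5N)^s$. A union bound over this net and the parameters costs only $e^{O(Rs\ell)}$. ∎

Write $w^x=\rho^x/\|\rho^x\|$. Let $s(y)$ be the least power of two that is at least $\min(N,\ell^2n^y)$.

**Lemma 3.** Let $x\le y$ be good, with $0<y<\Psi(x)$, and let $s=s(y)$. Suppose that whp some candidate $w$ for $s$ in round $t$ satisfies $\|w-w^x\|=o(1)$. Then whp this round adds a vector, with parameter $s$, within $o(1)$ of $w^y$.

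*Proof:* Put $c=\Phi(x)$, which is positive because $\Psi(x)>0$. If $y<\beta$ and $\Phi(y)=a$, then (2) shows that $\theta=1$ gives the required vector. Otherwise put $H=H_y$ if $y<\beta$, and $H=[N]$ if $y>\beta$. Then $|H|\le s$ and $\|\rho_H\|^2=\Theta(\ell)$.

By Chebyshev's inequality, whp every block carries a fraction $(1+o(1))/R$ of each of $\|\rho_H\|^2$ and $\|\rho^x\|^2$. Condition on such blocks and on a typical $\rho$.

*Step 1: one informative set of pairs exists.* Define

$$u=2\sqrt c\ \ (c\le\tfrac23),\qquad u=\tfrac1{\sqrt c}+\tfrac{\sqrt c}2\ \ (\tfrac23\le c\le2),\qquad u=\sqrt c\ \ (c\ge2).$$

Put $p=n^{-(u-\sqrt c)^2/2}$ and $q=n^{-u^2/2}$. Substitution gives

$$\min\{p,\ p^2/(nq)\}\ge n^{-h(c)}. \tag{7}$$

For each block $B$, consider the set $E$ formed from $w$ and $\tau=\lceil u\sqrt\ell\rceil$.

We first replace $w$ by $w^x$. The vectors $Z_j$, $j\in V_t$, were not used to construct $w$. Condition on everything else and put $e=(w-w^x)_{B^c}$. Then $\langle e,X_i\circ Y_j\rangle$ has mean at most $\|e\|\|\rho\|$ in absolute value. By Hoeffding's inequality, whp it is $O(\|e\|\sqrt\ell)=o(\sqrt\ell)$ for all $i$, all $j\in V_t$ and all $B$. So $E$ lies between two sets defined by the fixed vector $w^x$, with thresholds $(u\pm o(1))\sqrt\ell$.

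For a true pair, the score $S=\langle w^x_{B^c},Z_j\rangle$ satisfies

$$\ell^{-1}\ln\mathrm Ee^{\lambda\sqrt\ell S}\to\lambda\sqrt c+\lambda^2/2\qquad\text{for every real }\lambda.$$

By the Gärtner–Ellis theorem, it passes the upper threshold with probability $pn^{-o(1)}$. Whp $U_0\times V_t$ contains at least $m/(2\ell^2)$ true pairs, and their scores are independent. Also $mp\ge n^{\Psi(x)-o(1)}$. Hence $M(E)\ge mp\,n^{-o(1)}$ whp.

A false pair passes the lower threshold with probability at most $qn^{o(1)}$, by Hoeffding's inequality. Given one record, its false partners are independent and uniform. The Markov and Chernoff inequalities therefore give, whp for all blocks,

$$|E|\le M(E)+mnq\,n^{o(1)},\qquad \Delta(E)\le(1+nq)\,n^{o(1)}.$$

Since $s\le n^{y+o(1)}$ and $y<\Psi(x)$, these bounds and (7) imply $\sigma_s(E)/M(E)\to0$.

*Step 2: the selected set gives the right direction.* We have $\|\rho_B\|_{(s)}\ge\|\rho_{B\cap H}\|\ge1$. By Lemma 2, the ratio $\|T(E)\|_{(s)}/\sigma_s(E)$ tends to infinity for the set of Step 1. It then does so for the selected set $E'$ as well.

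Lemma 2 now gives $\|T(E')-M(E')\rho_B\|_{(s)}=o(\|T(E')\|_{(s)})$. Since $v_B$ is $s$-sparse and $\langle v_B,T(E')\rangle=\|T(E')\|_{(s)}$, we obtain

$$\langle v_B,\rho\rangle\ge(1-o(1))\|\rho_B\|_{(s)}\ge(1-o(1))\|\rho_H\|/\sqrt R .$$

Summing over the blocks gives $\langle v,\rho\rangle\ge(1-o(1))\|\rho_H\|$. The unit vector $v$ is $Rs$-sparse, so $\langle v,\rho_{H^c}\rangle=o(\sqrt\ell)$ by (3). Thus $v$ is within $o(1)$ of $\rho_H/\|\rho_H\|$.

If $y>\beta$, take $\theta=0$. If $y<\beta$, then $\langle v,w_0\rangle=o(1)$, and (2) shows that some $\theta$ in the grid gives a direction within $o(1)$ of $w^y$. Rounding changes the direction by $O(N^{-1/2})$. ∎

**Theorem 1.** The efficient version of Algorithm 1 has accuracy $1-o(1)$ if $\kappa>1-c_-/2$. The exhaustive version has accuracy $1-o(1)$ if $\kappa>1-c_+/2$. In particular, $K=1$ suffices when the corresponding strength exceeds 2.

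*Proof:* We show that whp $W$ contains a vector within $o(1)$ of $w^y$, for a good $y$ with $\kappa>1-\Phi(y)/2$. If $y\le0$, the vector $w_0$ already does this.

For the efficient version, choose such a $y<x_-$ and suppose $y>0$. By Lemma 1(a), there are good points $y_0<0<y_1<\dots<y_J=y$ with $y_{t+1}<\Psi(y_t)$. We have $w^{y_0}=w_0$. Apply Lemma 3 in the first $J$ rounds.

For the exhaustive version, note that $\Psi(x)>x$ implies $\Psi(y)>y$ for all $y\in[x,\Psi(x))$. So we can choose $y$ with $\Psi(y)>y$. If $y>0$, then $\mathcal N_{s(y)}$ contains a rounding of $w^y$, and Lemma 3 applies with $x=y$.

Now take a target $j\notin\bigcup_tV_t$ with $\pi(j)\notin U_0$. This covers a fraction $1-o(1)$ of the targets in expectation. Given $\rho$ and $\pi$, the pair $(X_{\pi(j)},Y_j)$ is independent of $W$ and of the other users.

Put $c=\Phi(y)$. By (1) and Chebyshev's inequality, the owner's score is whp at least $(\sqrt c-\varepsilon)\sqrt\ell$. By Hoeffding's inequality, the expected number of other users reaching this score is at most $|W|\,n^{1-(\sqrt c-\varepsilon)^2/2}$. This is $o(K)$ for small $\varepsilon$. ∎

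### C. Converse: From the Information Perspective

Assume $\kappa<1-c_+/2$. Then $c_+<2$, and so $x_+<\mu$. By Lemma 1 we can choose a good $x_0\in(\max(x_+,0),\mu)$ with $\kappa<1-\Phi(x_0)/2$. If $x_+<0$, any small positive $x_0$ will do, since $\Phi=a$ below $2\gamma$.

Choose $0<\varepsilon<x_0/3$ with $\Psi(y)\le y-3\varepsilon$ for all $y\ge x_0$. Take good points $x_0<x_1<\dots<x_{J-1}$ with gaps at most $\varepsilon$ and $x_{J-1}>\mu+2\varepsilon$. Put $x_J=\infty$, with $\rho^\infty=\rho$ and $\Phi(\infty)=b$. Then

$$\max\{\Psi(x_t),0\}\le x_{t-1}-2\varepsilon\qquad(1\le t\le J). \tag{8}$$

We will show, from the weakest features upward, that the data hold too little information to learn any of these levels.

Write $\mathcal F_{(t)}=\mathcal F_{x_t}$, $\rho^{(t)}=\rho^{x_t}$ and $\eta^{(t)}=\rho^{(t+1)}-\rho^{(t)}$. Let $\mathcal T$ be the likely event that (1) holds at all these levels. Let $Q$ be the uniform law of $(X,Y)$. For a function $f$, put

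$$\Lambda[f]=\mathrm E_\pi\prod_{j}f(X_{\pi(j)}\circ Y_j).$$

The density of the data with respect to $Q$ is $\Lambda_\rho=\Lambda[L_\rho]$ given $\rho$, and is $\Lambda_t=\mathrm E[\Lambda_\rho\mid\mathcal F_{(t)}]$ given $\mathcal F_{(t)}$. In such conditional expectations the data are held fixed. Define

$$G_t=\{\Lambda_t\le\exp(n^{x_{t-1}-\varepsilon})\}\qquad(1\le t\le J).$$

**Lemma 4.** Let $\rho,\rho'$ be conditionally i.i.d. given $\mathcal F_{(t)}$. Let $t\le r<J$, and let $v$ be a function of $\rho'$ with $\|v\|\le\ell$. For large $n$,

$$\mathrm E\Big[\mathbf 1\{\langle\eta^{(r)},v\rangle>1\}\ \mathrm E_Q\big(\mathbf 1_{G_{r+1}}\Lambda_\rho\Lambda_{\rho'}\big)\Big]\le\exp(-n^{x_r-\varepsilon}).$$

*Proof:* Conditioning on $\mathcal F_{(r+1)}$ and $\rho'$ replaces $\Lambda_\rho$ by $\Lambda_{r+1}$. As $\mathrm E_Q\Lambda_{\rho'}=1$, the inner expectation is then at most $\exp(n^{x_r-\varepsilon})$. Given $\mathcal F_{(r)}$ and $\rho'$, Hoeffding's inequality bounds the probability of $\langle\eta^{(r)},v\rangle>1$ by $\exp(-n^{x_r}/(8\ell^2))$. ∎

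The next lemma uses the cycle decomposition from the broken sample problem [9], [10].

**Lemma 5.** Let $0\le f\le L_\rho$ and $0\le f'\le L_{\rho'}$, with $\|\rho\|,\|\rho'\|\le\ell$. Put $A=\max\{1,\mathrm E_0ff'\}$. For large $n$,
$$\mathrm E_Q\,\Lambda[f]\Lambda[f']\le e\cdot\exp(A^{1+1/\ell}m/n).$$

*Proof:* Expand the product over two independent injections $\pi,\pi'$. Each of the $\phi$ targets with $\pi(j)=\pi'(j)$ contributes an independent factor of at most $A$.

For each other target, bound $f,f'$ by $L_\rho,L_{\rho'}$ and integrate out $Y_j$. This leaves $L_{\rho\circ\rho'}(X_{\pi(j)}\circ X_{\pi'(j)})$. The edges $\pi(j)\to\pi'(j)$ form disjoint paths and cycles. A path integrates to 1. A cycle of length $d\ge2$ integrates to

$$\prod_k\big(1+(\rho_k\rho'_k)^d\big)\le\exp(n^{-2\gamma}\ell^2)\le2^{1/(\ell+1)}.$$

Extend $\pi,\pi'$ to independent uniform permutations of $[n]$. The number of cycles above is at most the number $\nu$ of cycles of $\pi'\pi^{-1}$, and $\mathrm E2^\nu=n+1$. With $(n)_d$ denoting the falling factorial, for $A'\ge1$ we have

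$$\mathrm E(A')^\phi=\sum_d\binom md\frac{(A'-1)^d}{(n)_d}\le\exp(A'm/n).$$

Apply Hölder's inequality with exponents $1+1/\ell$ and $\ell+1$. ∎

**Lemma 6.** Each $G_t$ holds whp.

*Proof:* We use downward induction on $t$. The event $G=\bigcap_{r>t}G_r$ holds whp by hypothesis. Put $c=\Phi(x_t)$ and $L=L_{\rho^{(t)}}$, and define

$$\psi=\min(1,n/L),\qquad u=n^{x_{t-1}-3\varepsilon/2},\qquad \widetilde\Lambda=\mathrm E\big[\mathbf 1_{\mathcal T}\mathbf 1_G\,\Lambda[\psi L_\rho]\ \big|\ \mathcal F_{(t)}\big].$$

Given $\mathcal F_{(t)}$, each $Z_j$ has law $P_{\rho^{(t)}}$. By (5), (8) and Markov's inequality, $\prod_j\psi(Z_j)\ge e^{-u}$ whp. Consequently,

$$\Pr(G_t^c)\le o(1)+e^u\,\mathrm E\,\mathrm E_Q[\mathbf 1_{G_t^c}\widetilde\Lambda]. \tag{9}$$

Expand $\mathrm E\,\mathrm E_Q\widetilde\Lambda^2$ using two copies $\rho,\rho'$ that are conditionally i.i.d. given $\mathcal F_{(t)}$. Only copies satisfying $\mathcal T$ contribute. By Lemma 4, the pairs with $\langle\eta^{(r)},\rho'\rangle>1$ for some $r\ge t$ contribute $o(1)$. All other pairs satisfy

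$$\langle\rho,\rho'\rangle\le\langle\rho^{(t)},\rho'\rangle+J=(c+o(1))\ell.$$

Let $\lambda$ attain the maximum in $h(c)$. Since $\psi^2\le(n/L)^{1-\lambda}$, equations (1) and (4) give

$$
\begin{aligned}
\mathrm E_0\psi^2L_\rho L_{\rho'}
&\le n^{1-\lambda}\exp\Big(\langle\rho,\rho'\rangle+(\lambda-1)\langle\rho+\rho',\rho^{(t)}\rangle+\tfrac{(\lambda-1)(\lambda-2)}2\|\rho^{(t)}\|^2+o(1)\Big)\\
&\le n^{1-\lambda+\lambda(1+\lambda)c/2+o(1)}=n^{1-h(c)+o(1)}.
\end{aligned}
$$

By Lemma 5 and (8), $\mathrm E\,\mathrm E_Q\widetilde\Lambda^2\le e^u$ for large $n$. Markov's inequality gives $Q(G_t^c\mid\mathcal F_{(t)})\le\exp(-n^{x_{t-1}-\varepsilon})$. By Cauchy–Schwarz, the last term of (9) is at most $\exp(3u/2-n^{x_{t-1}-\varepsilon}/2)$, which tends to 0. ∎

We can now show that the data do not help to predict the noise in a further record.

**Lemma 7.** Let $z\sim P_\rho$ be independent of $(X,Y)$ given $\rho$. Let $\Pr'$ keep the law of $(\mathcal F_{(0)},X,Y)$, but draw $z$ from $P_{\rho^{(0)}}$, independently of the data given $\mathcal F_{(0)}$. Then events in these variables with $\Pr'$-probability $o(1)$ have true probability $o(1)$.

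*Proof:* Put $G=\bigcap_{t\ge1}G_t$. The event $\mathcal T\cap G\cap\{\Lambda_0\ge1/n\}$ holds whp. The true law restricted to this event has, with respect to $\Pr'$, the density

$$\mathcal D=\mathbf 1\{\Lambda_0\ge1/n\}\ \frac{\mathrm E[\mathbf 1_{\mathcal T}\mathbf 1_G\Lambda_\rho L_\rho(z)\mid\mathcal F_{(0)}]}{\Lambda_0\,L_{\rho^{(0)}}(z)}.$$

By Cauchy–Schwarz, it suffices to show $\mathrm E'\mathcal D^2=O(1)$. Expand with two copies $\rho,\rho'$, and put $v_k=(\rho'_k-\rho^{(0)}_k)/(1-(\rho^{(0)}_k)^2)$. Integrating out $z$ produces the factor

$$\Xi=\prod_k\big(1+(\rho_k-\rho_k^{(0)})v_k\big)\le\exp\Big(\sum_r\langle\eta^{(r)},v\rangle\Big).$$

When both copies satisfy $\mathcal T$, we have $\|v\|^2=O(\ell)$ and $\Xi\le n^{O(1)}$.

The pairs with all $\langle\eta^{(r)},v\rangle\le1$ contribute at most $e^J\,\mathrm E\,\mathrm E_Q[\Lambda_\rho\Lambda_{\rho'}/\Lambda_0]=e^J$. For the other pairs use $\Xi/\Lambda_0\le n^{O(1)}$ and Lemma 4. They contribute $o(1)$. ∎

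An attacker might still identify an owner by eliminating the owners of the other targets. The next lemma rules this out, even when $m=n$.

**Lemma 8.** Fix $\alpha>0$. If a set $S$ of at most $n^{1-\alpha}$ users is determined by $(\mathcal F_{(0)},X,Y_2,\dots,Y_m)$, then $\Pr(\pi(1)\in S)\to0$.

*Proof:* Take a good $x'\in(\mu,\mu+3\varepsilon)$. Then $\Psi(x')<\mu$, so $c'=\Phi(x')<2$. Decrease $\alpha$ so that $c'/2<1-\alpha$. Put $r=\rho^{x'}$.

Let $S_j$ be the result of applying the rule for $S$ to the targets other than $j$. Call $j$ *light* if

$$\sum_{i\in S_j}L_r(X_i\circ Y_j)\le n^{1-\alpha/2}.$$

Each $j$ is light whp. Indeed, the term $i=\pi(j)$ is controlled by (6). Given everything but $Z_j$, any other term has mean at most $\exp(\sum_kr_k\rho_kX_{ik}X_{\pi(j)k})$. By Hoeffding's inequality, whp this is at most $e$ for all $i\ne\pi(j)$. Markov's inequality then controls their sum.

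Fix $\theta\in(0,1)$. Let $\mathcal A$ be the event that at least $d=\lceil\theta m\rceil$ targets are light and satisfy $\pi(j)\in S_j$. By symmetry among the targets, it suffices to prove $\Pr(\mathcal A)\to0$.

Condition on $\mathcal F_{x'}$, and first suppose that the $Z_j$ are i.i.d. from $P_r$. Choose the $d$ targets and sum over $\pi$, dropping injectivity. Each chosen target contributes at most $n^{1-\alpha/2}$. Given $X$, the remaining factors $\sum_iL_r(X_i\circ Y_j)$ are independent under $Q$ and have mean $n$. Since $(n)_m\ge(n/e)^m$, the probability of $\mathcal A$ is at most

$$\binom md\frac{n^{m-\alpha d/2}}{(n)_m}\le(2e)^mn^{-\alpha\theta m/2}. \tag{10}$$

The true conditional law of $(Z_j)$ has a density with respect to $P_r^{\otimes m}$. Its second moment is

$$\prod_k\mathrm E(1+\zeta_k)^m,\qquad \zeta_k=\frac{(\rho_k-r_k)(\rho'_k-r_k)}{1-r_k^2},$$

where $\rho'$ is a conditionally independent copy of $\rho$. The $\zeta_k$ are centered, $|\zeta_k|\le5n^{-x'}\le1/m$, and $\sum_k\mathrm E\zeta_k^2=O(n^{-x'}\ell)$. The second moment is therefore at most $\exp(m^2\sum_k\mathrm E\zeta_k^2)\le e^m$. Cauchy–Schwarz and (10) give $\Pr(\mathcal A)\to0$. ∎

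**Theorem 2.** If $\kappa<1-c_+/2$, every attack has accuracy $o(1)$, even if it knows $F_n$.

*Proof:* It suffices to treat a deterministic attack and target 1. Put $I=\pi(1)$ and $D=(X,Y_2,\dots,Y_m)$.

Deleting user $I$ and target 1 leaves an instance of size $(n-1,m-1)$, independent of $(I,X_I)$. Lemmas 4–7 hold for this instance with the same proofs, and $Z_1$ plays the role of $z$. So we may assume that, given $\mathcal F_{(0)}$, the vector $Z_1$ has law $P_{\rho^{(0)}}$ and is independent of $(D,I)$. This leaves the law of $(\mathcal F_{(0)},D,I)$ unchanged.

Put $c=\Phi(x_0)$ and $q_i=\Pr(I=i\mid\mathcal F_{(0)},D)$. At most $n^{1-\alpha}$ users have $q_i>n^{\alpha-1}$. Hence $q_I\le n^{\alpha-1}$ whp, by Lemma 8. Also $L_{\rho^{(0)}}(Z_1)\le n^{c/2+\alpha}$ whp, by (6).

Given $\mathcal F_{(0)}$ and $D$, the pair $(I,Y_1)$ equals $(i,y)$ with probability $2^{-N}q_iL_{\rho^{(0)}}(X_i\circ y)$. Summing over $y$ and over the $K$ listed users bounds the success probability by

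$$o(1)+Kn^{\alpha-1}n^{c/2+\alpha}.$$

This tends to 0 for small $\alpha$. ∎

### D. Converse: From the Computation Perspective

We use the statistical query model of [11], which describes methods that use their sample through averages.

**Definition 3.** A *statistical query attack* receives $F_n$, all of $X$, and the target $Y_1$ to be attributed. It learns about the other targets only through adaptive queries $\varphi:\{\pm1\}^N\to[0,1]$. Let $p=\mathrm E[\varphi(X_I\circ Z)\mid X,\rho]$, where $I$ is uniform in $[n]$ and $Z\sim P_\rho$. An answer is *valid* if it is within

$$\max\{1/m',\ \sqrt{p(1-p)/m'}\}$$

of $p$. Here $m'=n^{\mu+o(1)}$, so the tolerance is the sampling error of $m$ targets, up to a factor $n^{o(1)}$. Computation between queries is unrestricted.

Assume $\kappa<1-c_-/2$. Choose a good $x>0$ with $\Psi(x)<x$ and $\kappa<1-c/2$, where $c=\Phi(x)$. If $x_-\ge0$, such points exist just above $x_-$ by Lemma 1. If $x_-<0$, any small positive $x$ will do.

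Condition on a typical $\mathcal F_x$, and write $r=\rho^x$ and $\eta=\rho-r$. For a query $\varphi$, let $p(\eta)$ be its mean, and put $p_0=p(0)$.

**Lemma 9.** Let $0<2\varepsilon<\min\{x,\ x-\Psi(x)\}$. Whp $X$ has the following property. For every query, $p_0$ is a valid answer except with probability $\exp(-n^{2\varepsilon})$ over $\eta$.

*Proof:* Generate the sample $y=X_I\circ Z$ in two stages. First put each feature in a set $B$ with probability $1/\ell$, and otherwise in $A$. Then give $Z_k$ the mean $r_k/(1-1/\ell)$ on $A$ and the mean $\ell\eta_k$ on $B$. On average, $Z$ has law $P_\rho$.

The law of $\omega=(A,y_A)$ does not depend on $\eta$. Define

$$\alpha_i=\Pr(I=i\mid X,\omega),\qquad g_S=\sum_i\alpha_i\prod_{k\in S}X_{ik},\qquad \Gamma=\mathrm E_\omega\max_{\emptyset\ne S\subseteq B}\frac{g_S^2}{|S|}.$$

*Step 1: $\Gamma\le n^{-h(c)+o(1)}$ whp.* Given $\omega$ and the columns of $X$ in $A$, the columns in $B$ are uniform. By Hoeffding's inequality,

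$$g_S^2\le2|S|\ln(nN)\|\alpha\|^2$$

except with probability $2(nN)^{-|S|}$. Summing over $S$ and using $|g_S|\le1$ gives $\mathrm E\Gamma\le2\ln(nN)\,\mathrm E\|\alpha\|^2+4/n$.

We have $\mathrm E\|\alpha\|^2=\mathrm E\alpha_I$. Fix $A$ and put $L=L_{r_A/(1-1/\ell)}$. Then $\alpha_I=L(Z)/\sum_iL(X_i\circ y)$, and the vectors $X_i\circ y$ with $i\ne I$ are independent and uniform.

Choose $\xi>0$ with $c/2<1-\xi$. By (6), $\mathrm E_0L\mathbf 1\{L\le n^{1-\xi}\}=1-o(1)$. Chernoff's inequality shows that the denominator of $\alpha_I$ is at least $n/2$, except with probability $\exp(-\Omega(n^\xi))$. Now (5) gives $\mathrm E\alpha_I\le n^{-h(c)+o(1)}$, and Markov's inequality completes the step.

*Step 2: the effect of $\eta$ on a query.* Let $\hat\varphi_\omega(S)$ be the Fourier coefficients of $\varphi$ as a function of $y_B$. Given $X$ and $\omega$, the density of $y_B$ is $\sum_{S\subseteq B}g_S\prod_{k\in S}\ell\eta_ky_k$. Hence

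$$p(\eta)-p_0=\sum_{S\ne\emptyset}b_S\prod_{k\in S}\ell\eta_k,\qquad b_S=\mathrm E_\omega\big[\mathbf 1\{S\subseteq B\}\,g_S\,\hat\varphi_\omega(S)\big].$$

When $\eta=0$, the vector $y_B$ is uniform given $\omega$. Cauchy–Schwarz and Parseval's identity therefore give

$$\sum_{S\ne\emptyset}b_S^2/|S|\le\Gamma\,p_0(1-p_0).$$

Put $d=n^{2\varepsilon}$ and $\theta=4d\ell^2n^{-x}$, so that $\theta\le1/2$ for large $n$. The function $|p(\eta)-p_0|^d$ is convex in each $\eta_k$. Its expectation can only grow if each $\eta_k$ is replaced by an independent uniform value in $\{\pm2n^{-x/2}\}$. Hypercontractivity (Appendix) and $|S|\theta^{|S|}\le\theta$ then give

$$\|p(\eta)-p_0\|_d^2\le\sum_{S\ne\emptyset}\theta^{|S|}b_S^2\le\theta\,\Gamma\,p_0(1-p_0).$$

We have $\theta\Gamma m'\le n^{2\varepsilon-x+\Psi(x)+o(1)}\to0$. So, except with probability $e^{-d}$,

$$|p-p_0|^2\le\frac{p_0(1-p_0)}{9m'}\le\frac{p(1-p)+|p-p_0|}{9m'}.$$

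This implies that $p_0$ is valid. ∎

**Theorem 3.** If $\kappa<1-c_-/2$, there are $\varepsilon>0$ and a valid oracle such that every statistical query attack with at most $\exp(n^\varepsilon)$ queries has accuracy $o(1)$.

*Proof:* The oracle answers $p_0$ whenever this is valid, and answers $p$ otherwise. Fix the attack's coins and run it with the answers $p_0$. The queries and the resulting list are then functions of $(\mathcal F_x,X,Y_1)$ alone.

If $Z_1$ were drawn from $P_r$ independently of $\eta$, Lemma 9 would bound the probability that some answer is invalid by $\exp(n^\varepsilon-n^{2\varepsilon})$. The true law of $(\eta,Z_1)$ has density $L_\rho(Z_1)/L_r(Z_1)$ with respect to this product law. The second moment of this density is

$$\prod_k\Big(1+\frac{\mathrm E\eta_k^2}{1-r_k^2}\Big)=n^{O(1)}.$$

By Cauchy–Schwarz, whp the actual run coincides with the run that receives the answers $p_0$.

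Given $\mathcal F_x$ and $X$, the owner is uniform and $Z_1\sim P_r$. As in Theorem 2, the list contains the owner with probability at most $o(1)+Kn^{c/2+\alpha-1}$. This tends to 0 for small $\alpha$. ∎

## IV. Evaluation

We compute the limits for two reliability laws. An attack has *exponent* $(1-c/2)_+$ when this is the critical value of $\kappa$. Hamming ranking has exponent $(1-a/2)_+$ by the same calculations, since a single $Z_j$ has law $P_{\mathrm E\rho}$.

### A. Useful Features Hidden among Useless Ones

Let $0<a<b$. Give each feature reliability $b\sqrt{\ell/(aN)}$ with probability $a/b$, and reliability 0 otherwise. Then $\Phi=a$ below $\beta$ and $\Phi=b$ above it. The theorems give three phases.

| Number of features | $c_-$ | $c_+$ | Outcome |
|---|---|---|---|
| $\beta<\mu-h(a)$ | $b$ | $b$ | Self-training matches the oracle |
| $\mu-h(a)<\beta<\mu-h(b)$ | $a$ | $b$ | Exhaustive search matches the oracle; statistical query attacks cannot beat Hamming ranking |
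| $\mu-h(b)<\beta$ | $a$ | $a$ | No attack beats Hamming ranking |

For example, take $m=n$, $N=\sqrt n$ and $b=3$.

- If $a=0.6$, Hamming ranking needs $K=n^{0.7+o(1)}$. The efficient attack identifies almost every target with $K=1$.
- If $a=0.4$, exhaustive search still succeeds with $K=1$. Statistical query attacks need $K\ge n^{0.8-o(1)}$.
- If $a=0.02$, that requirement becomes $K\ge n^{0.99-o(1)}$, while $K=1$ remains possible in principle.

### B. Power-Law Reliabilities

Take $m=N=n$. Let $\rho_1=\sqrt{\ell/(4N)}+(2k)^{-1/2}$, with $k$ uniform among the integers in $[n^{0.1},n]$. Then

$$\Phi(x)=\tfrac14+\tfrac12\big(\min(x,1)-0.1\big)_+ .$$

The only fixed point of $\Psi$ is $x=0.4$, so $c_-=c_+=0.4$. Hamming ranking has exponent $0.875$, and the oracle has exponent $0.65$. The intrinsic exponent is $0.8$, and the efficient attack attains it. Here self-training learns only part of the weights, and no other method has a better exponent.

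## V. Discussion

### A. Theory versus Practice

Ji et al. proposed to judge a system against the intrinsic inferability of its data. Our results separate three benchmarks: the oracle strength $b$, the intrinsic strength $c_+$, and the efficient strength $c_-$. A benchmark fitted on ground-truth links can overstate what an attacker without those links can do.

The failure of a fixed distance is also weak evidence of privacy. In the first example above, its Top-1 accuracy tends to 0, yet its false-link-dominated output is enough to train an almost perfect attack.

### B. Future Work

Our proofs need independent, unbiased, individually weak features, and an owner among the known users for every target. Sparse counts, dependent features and new users remain open, as does the behavior on the phase boundaries.

Theorem 3 concerns statistical query attacks and does not cover all polynomial-time algorithms. Algorithm 1 is analyzed on samples, and we do not claim a formal simulation of it by statistical queries. Deriving the threshold $c_-$ from a standard hardness assumption would be a natural next step.

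## VI. Related Work

*Known feature laws.* Ji et al. [1] give sufficient conditions for Top-$K$ inference. Cullina, Mittal and Kiyavash [4] and Dai, Cullina and Kiyavash [5] give sharp recovery thresholds for known laws. When all reliabilities are equal, our Top-1 condition $b>2$ is the familiar requirement that the mutual information exceed $\ln n$.

*Unknown feature laws.* Estimating weights from unlinked files goes back to Fellegi and Sunter [2], and fitting them by EM to Winkler [6]. Algorithm 1 follows this tradition of alternating between links and weights. Bakirtas and Erkip [7] match databases with identically distributed columns under an unknown law, using seeds.

The closest work is that of Wang and Hu [8] on Gaussian databases. They show that an unknown covariance does not change the almost-exact recovery threshold in dimension $o(\sqrt{n\log n})$. They prove the same for unknown signs in dimension $o(n\log n)$, and find the sharp threshold under an unknown rotation. Their decoders in growing dimension search over matchings, and their computational evidence concerns detection. Our model is different, and we determine the list exponent for a general reliability law together with an efficient attack and a lower bound for recovery at the same exponent.

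*Techniques.* Cycle expansions for unlinked samples are due to Bai and Hsing [9] and were extended by Jiao, Wu and Xu [10]. Conditioned second moments are a standard route to contiguity [13]. Hypercontractivity was used for statistical query bounds in [12]. Competing fixed points of a scalar map also describe low-rank matrix estimation [14].

**Remark.** To our knowledge, the new elements are the exchange rate $h$ between unlinked and linked records, the map $\Psi$, and the level-by-level converse.

## VII. Conclusion

We quantified Top-$K$ inferability when feature weights must be learned from unlinked data. The largest fixed point of $\Psi$ determines what any attack can achieve. The smallest determines what self-training achieves efficiently, and statistical query attacks cannot pass it with fewer than $\exp(n^{\Omega(1)})$ queries.

## Appendix: Standard Inequalities

Let $\xi$ be a vector of independent uniform signs.

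*Hanson–Wright inequality* [15]. There is an absolute constant $C$ such that, for every matrix $A$ with zero diagonal and every $u>0$,
$$\Pr\big(|\xi^\top A\xi|>C(\|A\|_F\sqrt u+\|A\|_{\rm op}u)\big)\le2e^{-u}.$$

*Hypercontractivity* [16]. For $d\ge2$,
$$\Big\|\sum_Sb_S\prod_{k\in S}\xi_k\Big\|_d^2\le\sum_S(d-1)^{|S|}b_S^2.$$

*Gärtner–Ellis theorem, Gaussian case* [17]. Suppose $\ell^{-1}\ln\mathrm Ee^{\lambda\sqrt\ell S_n}\to\lambda\sqrt c+\lambda^2/2$ for all real $\lambda$. Then, for $u\ge\sqrt c$,
$$\Pr\big(S_n\ge(u+o(1))\sqrt\ell\big)=n^{-(u-\sqrt c)^2/2+o(1)}.$$
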